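\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\mc}{\mathcal}
\newcommand{\Umin}{U^{\min}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Singular values in $H^1$]{Singular Values in $H^1$: The Optimal Loss of Rank at Degree $N$ is of Order $\log\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Hilbert tensor space with its canonical norm, the errors of best low-rank approximation are the tails of a sequence of singular values. The $H^1$-norm is not of this kind. Ali and Nouy studied several substitutes for the singular value decomposition (SVD) in $H^1$ and asked for a natural interpretation of $H^1$-functions as operators.

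We determine how well such an interpretation can work for cosine polynomials of degree $N$ on a square. We construct a linear map into Hilbert--Schmidt operators whose singular values determine all best low-rank errors in $H^1$, up to factors $O(\log\log N)$ in the rank and in the error. Conversely, every linear map, and more generally every map that is additive on functions with disjoint frequencies, loses a factor of order at least $\log\log N$ in the rank. This holds even if a factor $\exp(\sqrt{\log N})$ is tolerated in the error. In particular, no such map works on all of $H^1$ with fixed constants. The obstruction is that approximate rank in $H^1$ is not additive over orthogonal direct sums.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega=(0,\pi)^2$. A function $u\in L^2(\Omega)$ is the kernel of a Hilbert--Schmidt operator, and the singular values $\sigma_1\geq\sigma_2\geq\dots$ of this operator satisfy
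\begin{align}\label{eq:schmidt}
\inf_{\rank v\leq r}\|u-v\|_{L^2}^2=\sum_{i>r}\sigma_i^2,
\end{align}
see, e.g., \cite{HB}. Here $\rank v\leq r$ means that $v$ is a sum of $r$ products of univariate functions. For elliptic problems the relevant quantity is instead
\begin{align*}
E_r(u):=\inf_{\rank v\leq r}\|u-v\|_1,\qquad
\|u\|_1^2=\sum_{k,l\geq0}(1+k^2+l^2)\,\hat u_{kl}^2,
\end{align*}
where $\|\cdot\|_1$ is the $H^1$-norm, $e_k$ is the $L^2$-normalized multiple of $\cos kx$, and $u=\sum\hat u_{kl}\,e_k\otimes e_l$. The weight $1+k^2+l^2$ is not a product, so \eqref{eq:schmidt} has no direct analogue.

Ali and Nouy \cite{AN1,AN2} examined the SVDs in $L^2$, in $H^1_{\rm mix}$, in $H^{(1,0)}=H^1\otimes L^2$ and in $H^{(0,1)}=L^2\otimes H^1$. Their $H^1$-estimates involve regularity assumptions or norms of singular functions. In \cite[Section 3.3]{AN2} they ask for an interpretation of $u\in H^1$ as an operator that requires no further assumptions, and they propose the direct sum of the $H^{(1,0)}$- and $H^{(0,1)}$-operators. In their experiments the corresponding singular values predict the $H^1$-error accurately.

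In this work we consider all such interpretations at once. Let $\PN$ be the span of the functions $e_k\otimes e_l$ with $k,l\leq N$. We call $u$ and $v$ \emph{disjoint} if the matrices $\hat u$ and $\hat v$ have no nonzero row and no nonzero column in the same position.

\begin{definition}\label{def:model}
An \emph{operator model} of $\PN$ consists of an integer $\mu\geq1$ and a map $T$ from $\PN$ into the Hilbert--Schmidt operators between two Hilbert spaces, such that $T(u+v)=Tu+Tv$ whenever $u$ and $v$ are disjoint. Put
$t_r(u):=\big(\sum_{i>\mu r}\sigma_i(Tu)^2\big)^{1/2}$.
The model has \emph{rank loss} $\gamma\in\mathbb N$ and \emph{error constant} $C\geq1$ if
\begin{align}\label{eq:model}
C^{-1}E_{\gamma r}(u)\leq t_r(u)\leq E_r(u)\qquad\text{for all }u\in\PN,\ r\geq1.
\end{align}
\end{definition}

Every linear map is admissible, and $T$ and $\mu$ may depend on $N$. The multiplicity $\mu$ allows a function of rank one to be represented by an operator of higher rank. For instance, $\mu=2$ in the proposal of \cite{AN2}. A constant in the second inequality can be absorbed into $T$. Our main result is the following.

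\begin{theorem}\label{thm:main}
Let $N\geq1$ and $h:=\lfloor\log_2\log_2(N+1)\rfloor+1$.
\begin{enumerate}
\item[(i)] There is a linear operator model of $\PN$ with $\gamma=1600h$ and $C=320h$.
\item[(ii)] Suppose an operator model of $\PN$ has rank loss $\gamma$ and error constant $C$. If $K\in\mathbb N$ and $\log N\geq6^{12K}\log(2C)$, then $\gamma\geq K/8$.
\end{enumerate}
Hence, among models with $C\leq\exp(\sqrt{\log N})$, the smallest rank loss is of exact order $\log\log N$ as $N\to\infty$. No linear map on $H^1(\Omega)$ satisfies \eqref{eq:model} for all $u$ with fixed $\mu$, $\gamma$ and $C$.
\end{theorem}

The established way of controlling the $H^1$-error by singular values is to rescale the coefficients and approximate the scaling by exponential sums, see \cite{BD} and \cite[Section 3.2]{AN2}. The number of terms grows with $\log N$. Similarly, cutting $\hat u$ into $O(\log N)$ rectangles on which the weight is nearly constant gives a linear model with $\gamma=O(\log N)$ and $C=O(1)$. We know of no published model with a smaller rank loss.

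Approximation in $H^1$ is also an instance of weighted low-rank approximation. For general weights, hardness is shown in \cite{GG}. Algorithms for structured weights are given in \cite{RSW,MMW,WY}. Those works concern computation, whereas Theorem \ref{thm:main}(ii) makes no assumption on computational cost.

The paper is organized as follows. In Section \ref{sec:upper} we introduce a random family of cross norms and prove part (i). In Section \ref{sec:lower} we show that approximate rank in $H^1$ is not additive and deduce part (ii). Section \ref{sec:min} concerns singular functions and minimal subspaces. We conclude in Section \ref{sec:concl}.

\section{SVD in Random Cross Norms}\label{sec:upper}

\subsection{The Model}
Let $s(k):=\lfloor\log_4(k+1)\rfloor$ be the \emph{scale} of the frequency $k$. For $k\leq N$ we have $s(k)<2^{h-1}$, so all scales lie in the left half of $J_0:=\{0,\dots,2^h-1\}$. We represent $u\in\PN$ by the matrix $X_{kl}:=2^{s(k)+s(l)}\hat u_{kl}$, which has the same rank as $u$. Then
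\begin{align}\label{eq:equiv}
\tfrac12\|X\|_w^2\leq\|u\|_1^2\leq32\|X\|_w^2,\qquad\text{where}\quad
\|X\|_w^2:=\sum_{k,l}4^{|s(k)-s(l)|}X_{kl}^2.
\end{align}
For $\omega:J_0\to\R$ put
\begin{align*}
X^\omega_{kl}:=2^{\omega(s(k))-\omega(s(l))}X_{kl}.
\end{align*}
The Frobenius norm $\|X^\omega\|_F$ is the canonical norm of $u$ in a tensor product of two weighted spaces. The choices $\omega(s)=\pm s$ give norms equivalent to those of $H^{(1,0)}$ and $H^{(0,1)}$. If $\omega$ is $1$-Lipschitz, then $\|X^\omega\|_F\leq\|X\|_w$. Such exponential conjugations are familiar from \cite{CT}.

A \emph{window} is a dyadic subinterval $J=\{a,\dots,b\}$ of $J_0$ with at least two points. The windows form a binary tree with $h$ levels. Let $d_J(s):=\min(s-a,b-s)$ on $J$ and $d_J:=0$ elsewhere. Note that
\begin{align}\label{eq:tent}
|d_J(s)-d_J(s')|=|s-s'|\quad\text{if $s$ and $s'$ lie in the same half of $J$}.
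\end{align}
Give the windows independent \emph{marks} $\xi_J\in\{-1,0,1\}$, where $1$ and $-1$ each have probability $1/(4h)$. Define
\begin{align*}
\omega:=\sum\xi_Jd_J,
\end{align*}
where the sum runs over the maximal windows with nonzero mark. These windows are disjoint, so $\omega$ is $1$-Lipschitz. The marks can be realized on a uniform probability space with $\mu:=(4h)^{2^h-1}$ points. Summing over these points, we set
\begin{align}\label{eq:T}
Tu:=(2\mu)^{-1/2}\bigoplus X^\omega.
\end{align}

For a matrix $M$ we use the truncated rank
\begin{align*}
\rho(M):=\sum_i\min\{\sigma_i(M)^2,1\}=\min_Y\big(\rank Y+\|M-Y\|_F^2\big).
\end{align*}
It does not increase when we pass to a submatrix. Our aim is to construct an approximation of $X$ in $\|\cdot\|_w$ whose rank and error are controlled by $\E\rho(X^\omega)$.

\subsection{Schur Complements}
We will predict each diagonal block of $X$ from the entries outside it. Let $A$ be a real skew-symmetric matrix, let $J$ be a set of indices, and let $E$ be its complement. Define
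\begin{align*}
\Sigma_J(A):=A_{JJ}+A_{EJ}^\top(I+A_{EE})^{-1}A_{EJ}.
\end{align*}
Thus $I+\Sigma_J(A)$ is the Schur complement of $I+A_{EE}$ in $I+A$. The next lemma is a block variant of the bound on the sum of ridge leverage scores \cite{AM}.

\begin{lemma}\label{lem:schur}
For any family of pairwise disjoint index sets $J$ we have $\sum_J\rho(\Sigma_J(A))\leq4\rho(A)$.
\end{lemma}
\begin{proof}
The matrix $A$ is normal with imaginary eigenvalues. Hence $W:=I-(I+A)^{-1}$ has the singular values $\sigma_i(A)/(1+\sigma_i(A)^2)^{1/2}$, and
\begin{align*}
\sum_J\|W_{JJ}\|_F^2\leq\|W\|_F^2\leq\rho(A).
\end{align*}
With $\Sigma=\Sigma_J(A)$, block inversion gives $W_{JJ}=\Sigma(I+\Sigma)^{-1}$. Since $(I+\Sigma)^\top(I+\Sigma)\preceq2(I+\Sigma^\top\Sigma)$,
\begin{align*}
\|W_{JJ}\|_F^2\geq\tfrac12\tr\big(\Sigma(I+\Sigma^\top\Sigma)^{-1}\Sigma^\top\big)\geq\tfrac14\rho(\Sigma).
\end{align*}
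The claim follows.
\end{proof}

We apply this to
\begin{align*}
A^\omega:=\begin{pmatrix}0&X^\omega\\-(X^\omega)^\top&0\end{pmatrix},\qquad\rho(A^\omega)=2\rho(X^\omega).
\end{align*}
This matrix has indices of two kinds, corresponding to the rows and to the columns of $X$. We identify a window with the set of all indices whose scale it contains. This set may be empty.

For $\epsilon\in\{-1,0,1\}$, let $\omega(J,\epsilon)$ be the function obtained by resetting the mark of $J$ to $\epsilon$ and the marks of all windows strictly containing $J$ to $0$. Outside $J$ it does not depend on $\epsilon$. Put
\begin{align*}
\Sigma_J^\epsilon:=\Sigma_J(A^{\omega(J,\epsilon)}),\qquad a_J^\epsilon:=\rho(\Sigma_J^\epsilon),
\end{align*}
where we abbreviate $\epsilon=\pm1$ by $\pm$. The following argument adapts the idea of measuring leverage against a random sample, see \cite{CLMMPS}.

\begin{lemma}\label{lem:sum}
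We have $\E\sum_J(a_J^++a_J^-+a_J^0)\leq80h\,\E\rho(X^\omega)$.
\end{lemma}
\begin{proof}
Let $\mc E_J^\epsilon$ be the event that $\xi_J=\epsilon$ and that all windows strictly containing $J$ have mark $0$. Its probability is at least $1/2$ for $\epsilon=0$ and at least $1/(8h)$ otherwise. By independence,
\begin{align*}
\E a_J^\epsilon=\E\big[\rho(\Sigma_J(A^\omega))\mid\mc E_J^\epsilon\big].
\end{align*}
The windows for which $\mc E_J^+$ or $\mc E_J^-$ occurs are disjoint. Lemma \ref{lem:schur} therefore gives
$\E\sum_J(a_J^++a_J^-)\leq8h\cdot8\,\E\rho(X^\omega)$.
Applying the same lemma to each of the $h$ levels gives $\E\sum_Ja_J^0\leq2h\cdot8\,\E\rho(X^\omega)$.
\end{proof}

Now fix the marks and a window $J$. Let $A=A^{\tilde\omega}$, where $\tilde\omega$ equals $\omega(J,0)$ outside $J$ and vanishes on $J$. Write $G:=(I+A_{EE})^{-1}$, and split $A_{EJ}=(B_1,B_2)$ according to the two kinds of indices in $J$. Our prediction of the block $X_{JJ}$ is
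\begin{align*}
Z_J:=-B_1^\top GB_2.
\end{align*}
In particular $Z_{J_0}=0$. Let $D_J$ be the diagonal matrix with entries $2^{d_J(s(k))}$, $s(k)\in J$.

\begin{lemma}\label{lem:pred}
For every window $J$,
\begin{align}\label{eq:pred1}
\rho\big(D_J^{\pm1}(X_{JJ}-Z_J)D_J^{\mp1}\big)\leq a_J^\pm.
\end{align}
If $J\neq J_0$ has the parent $\hat J$, then
\begin{align}\label{eq:pred2}
\rho\big(D_J(Z_J-(Z_{\hat J})_{JJ})D_J\big)\leq3(a_J^++a_J^-)+a_{\hat J}^0.
\end{align}
\end{lemma}
\begin{proof}
Write $D=D_J$. By the definitions,
\begin{align}\label{eq:blocks}
\Sigma_J^\pm=
\begin{pmatrix}D^{\pm1}&0\\0&D^{\mp1}\end{pmatrix}
\begin{pmatrix}B_1^\top GB_1&X_{JJ}-Z_J\\ \ast&B_2^\top GB_2\end{pmatrix}
\begin{pmatrix}D^{\pm1}&0\\0&D^{\mp1}\end{pmatrix}.
\end{align}
The upper right block gives \eqref{eq:pred1}.

Let $F:=(I-A_{EE}^2)^{-1}=GG^\top=G^\top G$, so that $G=F-A_{EE}F$. The matrix $F$ preserves the two kinds of indices, and $A_{EE}$ exchanges them. All columns of $B_i$ are supported on indices of one kind. Hence $B_i^\top GB_i=B_i^\top FB_i$ for $i=1,2$. For $U:=DB_1^\top G$ and $V:=GB_2D$, the diagonal blocks of \eqref{eq:blocks} thus give
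\begin{align}\label{eq:UV}
\rho(UU^\top)\leq a_J^+,\qquad\rho(V^\top V)\leq a_J^-.
\end{align}

Split $E=E_0\cup J'$, where $J'$ is the sibling of $J$ and $E_0$ is the complement of $\hat J$. On $E$ the functions $\omega(J,0)$ and $\omega(\hat J,0)$ agree. With $G_0:=(I+A_{E_0E_0})^{-1}$, this implies
$(Z_{\hat J})_{JJ}=-B_1^\top(G_0\oplus0)B_2$.
It also implies that the Schur complement of $I+A_{E_0E_0}$ in $I+A_{EE}$ is $S:=I+(\Sigma^0_{\hat J})_{J'J'}$. Block inversion gives $G-G_0\oplus0=G(0\oplus S)G$, and therefore
\begin{align*}
D\big((Z_{\hat J})_{JJ}-Z_J\big)D=U(0\oplus S)V.
\end{align*}

Remove the singular values larger than one from the SVDs of $U$, $V$ and $S-I$. This replaces $U,V,S$ by matrices $U_0,V_0,S_0$. By \eqref{eq:UV}, it changes the product by a matrix of rank at most $a_J^++a_J^-+a^0_{\hat J}$. Moreover,
\begin{align*}
\|S_0\|\leq2,\qquad\sum_i\sigma_i(U_0)^4\leq a_J^+,\qquad\sum_i\sigma_i(V_0)^4\leq a_J^-.
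\end{align*}
H\"older's inequality for Schatten norms yields
$\|U_0(0\oplus S_0)V_0\|_F^2\leq4(a_J^+a_J^-)^{1/2}\leq2(a_J^++a_J^-)$.
This proves \eqref{eq:pred2}.
\end{proof}

It matters that \eqref{eq:pred2} carries the weight $D_J$ on both sides. By \eqref{eq:tent}, this product weight dominates $2^{|s(k)-s(l)|}$ on each half of $J$.

\subsection{Low-Rank Approximation}
We now add up the predictions along the tree.

\begin{theorem}\label{thm:upper}
For every $X$ there is a matrix $Y$ with
\begin{align*}
\rank Y\leq800h\,\E\rho(X^\omega),\qquad\|X-Y\|_w^2\leq800h^2\,\E\rho(X^\omega).
\end{align*}
\end{theorem}
\begin{proof}
Fix marks for which the sum in Lemma \ref{lem:sum} is at most its expectation. Let $\mc A_J$ be the set of pairs $(k,l)$ whose scales lie in the same half of $J$. Let $\mc B_J$ be $\mc A_J$ with the sets $\mc A_{J'}$ of all smaller windows $J'\subset J$ removed.

The set $\mc A_{J_0}$ contains all pairs, and the sets $\mc B_J$ partition it. A pair in $\mc B_J$ lies in $\mc A_{J'}$ exactly when $J'\supseteq J$. Since $Z_{J_0}=0$, telescoping gives
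\begin{align}\label{eq:tele}
X=\sum_J(X-Z_J)\big|_{\mc B_J}+\sum_{J\neq J_0}(Z_J-Z_{\hat J})\big|_{\mc A_J},
\end{align}
where restrictions are extended by zero.

Each $\mc B_J$ is a union of at most four rectangles, on each of which $d_J(s(k))-d_J(s(l))$ does not change sign. By \eqref{eq:tent}, the weight $2^{|s(k)-s(l)|}$ on such a rectangle equals one of the two product weights in \eqref{eq:pred1}. Each $\mc A_J$ is a union of two rectangles, on which the weight is at most the product weight in \eqref{eq:pred2}.

Thus \eqref{eq:tele} reads $X=\sum_pX_p$, where each $X_p$ is supported on a rectangle, and each entry belongs to at most $h$ of these rectangles. Let $\rho_p$ be the value of $\rho$ at $X_p$ multiplied by its product weight. Lemmas \ref{lem:pred} and \ref{lem:sum} give
\begin{align*}
\sum_p\rho_p\leq10\sum_J(a_J^++a_J^-+a_J^0)\leq800h\,\E\rho(X^\omega).
\end{align*}
For each $p$ there is a matrix $Y_p$, supported on the same rectangle, with $\rank Y_p+\|X_p-Y_p\|_w^2\leq\rho_p$. The sum $Y:=\sum_pY_p$ has rank at most $\sum_p\rho_p$. By the Cauchy--Schwarz inequality, $\|X-Y\|_w^2\leq h\sum_p\rho_p$.
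\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Take $T$ from \eqref{eq:T}. Truncating the cosine series increases neither the rank nor the $H^1$-norm, so the infimum defining $E_r(u)$ may be taken over $v\in\PN$. If $\rank v\leq r$, then $\rank Tv\leq\mu r$. Moreover $\|T(u-v)\|_F\leq\|u-v\|_1$ by \eqref{eq:equiv}. Hence $t_r(u)\leq E_r(u)$.

Conversely, let $\tau>0$ satisfy $\tau^2>2t_r(u)^2/r$. Then
\begin{align*}
\E\rho(X^\omega/\tau)=\frac1\mu\sum_i\min\Big\{\frac{2\mu\,\sigma_i(Tu)^2}{\tau^2},1\Big\}\leq r+\frac{2t_r(u)^2}{\tau^2}\leq2r.
\end{align*}
Theorem \ref{thm:upper}, applied to $X/\tau$, and \eqref{eq:equiv} give $E_{1600hr}(u)^2\leq32\cdot1600\,h^2r\tau^2$. Taking the infimum over $\tau$ yields $E_{1600hr}(u)\leq320h\,t_r(u)$.
\end{proof}

\section{Limits of Operator Models}\label{sec:lower}

\subsection{Partial Matrices as Sobolev Functions}
Missing entries of a matrix can be imitated by comparatively small weights, cf.\ \cite{GG}. We first describe patterns for which the $H^1$-weight does this. For $c\in\R^2$ let
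\begin{align*}
Q(c):=\{z\in\R^2:z_1\leq c_1,\ z_2\geq c_2\}.
\end{align*}
Suppose each row $a$ of a matrix is assigned a point $p^a\in\R^2$ and each column $b$ a point $c^b\in\R^2$. Repetitions are allowed. We call the entry $(a,b)$ \emph{hidden} if $p^a\in Q(c^b)$, and \emph{visible} otherwise.

\begin{lemma}\label{lem:transfer}
Let there be at most $D$ rows and at most $D$ columns, and let $\Lambda\geq2$ be an integer. There are nonzero multiples $f_a$ of distinct cosines and nonzero multiples $g_b$ of distinct cosines, all of frequency at most $2D\Lambda^{4D}$, such that
\begin{align*}
\|f_a\otimes g_b\|_1\leq3\ \text{ if $(a,b)$ is hidden},\qquad
\|f_a\otimes g_b\|_1\geq\Lambda\ \text{ if $(a,b)$ is visible}.
\end{align*}
\end{lemma}
\begin{proof}
Only the order of the coordinates matters, so we may assume that all points lie in $\{1,\dots,2D\}^2$. Number the rows and the columns from $1$, and put
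\begin{align*}
k_a&:=(D+a)\Lambda^{p^a_1+p^a_2},&f_a&:=D^{-1}\Lambda^{-p_2^a}e_{k_a},\\
l_b&:=(D+b)\Lambda^{c^b_1+c^b_2},&g_b&:=\Lambda^{-c_1^b}e_{l_b}.
\end{align*}
The intervals $(D\Lambda^j,2D\Lambda^j]$ are disjoint. Hence the $k_a$ are distinct, and so are the $l_b$. The norm $\|f_a\otimes g_b\|_1$ lies between $\Lambda^\kappa$ and $3\Lambda^\kappa$, where $\kappa=\max(p_1^a-c_1^b,\ c_2^b-p_2^a)$. Finally, $\kappa\leq0$ for hidden entries and $\kappa\geq1$ for visible ones.
\end{proof}

Write $u_X:=\sum X_{ab}f_a\otimes g_b$. The terms are orthogonal in $H^1$. Consequently,
\begin{align}\label{eq:up}
\|u_X-u_Y\|_1\leq3\|X-Y\|_F\quad\text{if $X$ and $Y$ agree on all visible entries}.
\end{align}
For $v\in H^1(\Omega)$, let $V$ be the matrix of its coefficients with respect to the $f_a\otimes g_b$. Then
\begin{align}\label{eq:down}
\rank V\leq\rank v,\qquad\|u_X-v\|_1^2\geq\Lambda^2\sum_{(a,b)\text{ visible}}(X_{ab}-V_{ab})^2.
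\end{align}

\subsection{Failure of Additivity}
We use the lattice of $\mathbb Z[\sqrt2]$. Lattices of this kind are classical in numerical integration \cite{Fr}. Fix $K\in\mathbb N$ and let
\begin{align*}
\mc P:=\{(a+b\sqrt2,\ a-b\sqrt2):a,b\in\mathbb Z,\ 0\leq a,b<6^K\},\qquad n:=|\mc P|=36^K.
\end{align*}
Let $\theta:=3+2\sqrt2$ and $v_i:=(\theta^i,\theta^{-i})$ for $0\leq i<K$. We have $\theta^{\pm i}=a_i\pm b_i\sqrt2$ with integers $a_i,b_i\geq0$ and $a_i+b_i\leq6^i$.

For each $i$, partition $\mc P$ into maximal arithmetic progressions with difference $v_i$. Each progression is ordered along $v_i$, and progressions belonging to different $i$ are regarded as different. Thus every point lies on exactly $K$ progressions. At most $6^K6^i$ points $z\in\mc P$ have $z+v_i\notin\mc P$. The total number $m$ of progressions $L$ therefore satisfies
\begin{align}\label{eq:count}
m\leq\frac n5,\qquad\sum_L|L|=Kn,\qquad\sum_L\Big\lfloor\frac{|L|}2\Big\rfloor\geq\frac{Kn-m}2\geq\frac25Kn.
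\end{align}
For $z\in Q(c)$ put $\varphi_c(z):=(c_1-z_1)(z_2-c_2)$.

\begin{lemma}\label{lem:step}
Let $z\in Q(c)$ with $\varphi_c(z)>1/4$. For all $i$ with at most one exception, one of the points $z\pm v_i$ lies in $Q(c)$ and has a larger value of $\varphi_c$.
\end{lemma}
\begin{proof}
Let $\alpha:=c_1-z_1$, $\beta:=z_2-c_2$ and $\delta_i:=\alpha\theta^{-i}-\beta\theta^i$. Then
\begin{align*}
(\alpha\mp\theta^i)(\beta\pm\theta^{-i})=\alpha\beta\pm\delta_i-1.
\end{align*}
If $|\delta_i|>1$, one of these two products exceeds $\alpha\beta>0$. One of its factors is positive, hence both are, and the corresponding point lies in $Q(c)$. For $i<j$, the inequality of arithmetic and geometric means gives
\begin{align*}
\delta_i-\delta_j=(\theta^j-\theta^i)(\alpha\theta^{-i-j}+\beta)\geq2\sqrt{\alpha\beta}\,(\theta^{1/2}-\theta^{-1/2})=4\sqrt{\alpha\beta}>2.
\end{align*}
So $|\delta_i|\leq1$ holds for at most one $i$.
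\end{proof}

We define a matrix $X$ whose rows and columns are both indexed by the pairs $(L,z)$ with $z\in L$. Its column $(L,z)$ is the vector
\begin{align*}
\chi_{L,z}(L',z'):=\begin{cases}1&\text{if $L'=L$ and $z'$ comes after $z$ in $L$},\\0&\text{otherwise}.\end{cases}
\end{align*}
Thus $X=\bigoplus_LX_L$, where $X_L$ has ones below the diagonal and zeros elsewhere. The row $(L,z)$ is assigned the point $z$. If $L$ has the difference $v_i$, the column $(L,z)$ is assigned the point $z+\frac34(\theta^i,-\theta^{-i})$. Within a block $X_L$, exactly the diagonal entries are hidden. The hidden entries between different blocks nevertheless allow a completion of small rank.

\begin{lemma}\label{lem:complete}
There is a matrix $Y$ of rank at most $2n$ that agrees with $X$ on all visible entries. Its entries have modulus at most $K^m$.
\end{lemma}
\begin{proof}
Let $\mc Y$ be spanned by the vectors $y_z:=\sum_{L\ni z}\chi_{L,z}$, $z\in\mc P$, together with the vectors $\chi_{L,z}$ for which $z$ is an endpoint of $L$. Then $\dim\mc Y\leq n+2m\leq2n$.

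Fix a column, and let $c$ be its point. Write $\equiv$ for equality on the rows that are visible in this column. If $z,z'\in L\cap Q(c)$, then $\chi_{L,z}\equiv\chi_{L,z'}$, because $Q(c)$ is convex. Call $L$ \emph{deep} if it meets $Q(c)$ and
\begin{align*}
\varphi(L):=\max_{L\cap Q(c)}\varphi_c>1/4.
\end{align*}
We claim that for every deep $L$ there is a $w_L\in\mc Y$ with $w_L\equiv\chi_{L,z}$ for all $z\in L\cap Q(c)$, and with $\|w_L\|_\infty\leq K^j$. Here $j$ is the number of deep $L'$ with $\varphi(L')\geq\varphi(L)$.

We argue by induction on $j$. Let $z\in L\cap Q(c)$ attain $\varphi(L)$. If $z$ is an endpoint of $L$, take $w_L:=\chi_{L,z}$. Otherwise, both neighbors of $z$ in the direction of $L$ belong to $L$. By maximality, this direction is the exception in Lemma \ref{lem:step}.

Let $L'$ be any of the other $K-1$ progressions through $z$. If $z$ is an endpoint of $L'$, put $\tilde w_{L'}:=\chi_{L',z}$. If not, then $\varphi(L')>\varphi(L)$ by Lemma \ref{lem:step}, and we put $\tilde w_{L'}:=w_{L'}$. In both cases $\tilde w_{L'}\in\mc Y$ and $\tilde w_{L'}\equiv\chi_{L',z}$. Hence
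\begin{align*}
w_L:=y_z-\sum_{L'}\tilde w_{L'}\equiv\chi_{L,z},\qquad\|w_L\|_\infty\leq1+(K-1)K^{j-1}\leq K^j.
\end{align*}
This proves the claim.

If the fixed column is $(L,z)$, then $z\in Q(c)$ and $\varphi_c(z)=9/16$. So $L$ is deep, and we take $w_L$ as the corresponding column of $Y$.
\end{proof}

We now turn $X$ into a family of functions. For later use we provide $q$ interchangeable copies of each block.

\begin{proposition}\label{prop:family}
Let $K,q\geq1$ and $\Lambda\geq2$ be integers, and let $D:=qKn$. There are pairwise disjoint cosine polynomials $u_{L,j}$, $1\leq j\leq q$, of degree at most $2D\Lambda^{4D}$, with the following properties.
\begin{enumerate}
\item[(a)] $\rank u_{L,j}\leq|L|$.
\item[(b)] $E_{2n}\big(\sum_Lu_{L,j_L}\big)\leq n^n/\Lambda$ for every choice of the indices $j_L$.
\item[(c)] $E_r\big(\sum_{j=1}^qu_{L,j}\big)\geq1$ for every $L$ and every $r<q\lfloor|L|/2\rfloor$.
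\end{enumerate}
\end{proposition}
\begin{proof}
Repeat each row and each column $q$ times, keeping its point, and apply Lemma \ref{lem:transfer}. Let $u_{L,j}$ have the coefficient matrix $(2/\Lambda)X_L$, placed on the $j$-th copies of the rows and columns of $X_L$. Disjointness and (a) are clear.

The rows and columns used in (b) have the same pattern of hidden entries as $X$. By \eqref{eq:up} and Lemma \ref{lem:complete}, the error is at most
\begin{align*}
\frac6\Lambda\|X-Y\|_F\leq\frac{12\,K^{m+1}n}\Lambda\leq\frac{n^n}\Lambda.
\end{align*}

For (c), select the rows of $X_L$ in even positions and the first $\lfloor|L|/2\rfloor$ columns in odd positions. They form a lower triangular matrix of ones with unit diagonal. Its inverse is bidiagonal and has norm at most $2$. Make this selection in all $q$ copies. The resulting square submatrix is entirely visible, including the entries between different copies. It has order $q\lfloor|L|/2\rfloor$, and after the scaling by $2/\Lambda$ its smallest singular value is at least $1/\Lambda$. Now (c) follows from \eqref{eq:down}.
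\end{proof}

Take $q=1$ and $\Lambda$ large. By \eqref{eq:count}, approximating the disjoint summands one at a time, each with error below $1$, takes a total rank of at least $\frac25Kn$. Their sum, however, has an approximation of rank $2n$ whose error is as small as we like. For tensor border rank, a failure of additivity goes back to Sch\"onhage \cite{Sch}. Here it occurs for matrices and is caused by the norm.

\subsection{Lower Bound for the Rank Loss}
Proposition \ref{prop:family} would immediately give the lower bound if $T$ mapped disjoint functions to operators with orthogonal ranges and orthogonal co-ranges. This need not be the case. The copies allow us to dispense with it.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
\textbf{I.} Apply Proposition \ref{prop:family} with $q:=3Kn$ and $\Lambda:=\lceil C\rceil n^{2n}$, and put $\eta:=n^n/\Lambda$. We have $qm\leq n^3$, so $Cqm\eta<1$. Since $D\leq n^3$,
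\begin{align*}
\log_2(2D\Lambda^{4D})\leq5D\log_2\Lambda\leq15n^5\log_2(2C)\leq6^{12K}\log_2(2C).
\end{align*}
Thus all $u_{L,j}$ lie in $\PN$. Let $M_{L,j}:=Tu_{L,j}$. By (a) and \eqref{eq:model}, $\rank M_{L,j}\leq\mu|L|\leq\mu n$.

For $\boldsymbol j=(j_L)\in\{1,\dots,q\}^m$, consider the operators $M_{L',j_{L'}}$ with $L'\neq L$. Let $\Pi_L$ be the orthogonal projection onto the orthogonal complement of their ranges. Let $\Pi_L'$ be the orthogonal projection onto the intersection of their kernels. Both projections have corank at most $\mu Kn$, and neither depends on $j_L$. Let $\nu_L(\boldsymbol j)$ be the number of singular values of $\Pi_LM_{L,j_L}\Pi_L'$ that exceed $\tau:=m\eta/\sqrt{\mu n}$.

\textbf{II.} We show that
\begin{align}\label{eq:nu}
\sum_L\nu_L(\boldsymbol j)\leq3\mu n\quad\text{for every }\boldsymbol j.
\end{align}
Let $M:=\sum_LM_{L,j_L}=T\big(\sum_Lu_{L,j_L}\big)$. By (b) and \eqref{eq:model}, $\sum_{i>2\mu n}\sigma_i(M)^2\leq\eta^2$. Hence $\sigma_{3\mu n}(M)\leq\tau/m$.

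Let the columns of $U$ and $V$ be the left and right singular vectors counted by all the $\nu_L(\boldsymbol j)$. They form $m$ orthonormal systems, so $\|U\|,\|V\|\leq\sqrt m$. By the choice of the projections, $U^*MV$ is diagonal with entries larger than $\tau$. On the other hand $\sigma_{3\mu n}(U^*MV)\leq\tau$. This proves \eqref{eq:nu}.

\textbf{III.} Fix $L$ and all indices $j_{L'}$ with $L'\neq L$. The operator $T\big(\sum_ju_{L,j}\big)=\sum_jM_{L,j}$ differs from $\sum_j\Pi_LM_{L,j}\Pi_L'$ by an operator of rank at most $2\mu Kn$. In each term of the latter sum, discard the singular values that do not exceed $\tau$. The total Hilbert--Schmidt error is at most $q\tau\sqrt{\mu n}=qm\eta$. Hence
\begin{align*}
t_r\Big(\sum_ju_{L,j}\Big)\leq qm\eta\quad\text{for}\quad r:=2Kn+\Big\lceil\frac1\mu\sum_{j_L=1}^q\nu_L(\boldsymbol j)\Big\rceil.
\end{align*}
By \eqref{eq:model}, $E_{\gamma r}\big(\sum_ju_{L,j}\big)\leq Cqm\eta<1$. Since $2Kn+1\leq q$, property (c) now gives
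\begin{align*}
\Big\lfloor\frac{|L|}2\Big\rfloor\leq\frac{\gamma r}q\leq\gamma\Big(1+\frac1{\mu q}\sum_{j_L=1}^q\nu_L(\boldsymbol j)\Big).
\end{align*}

\textbf{IV.} Average this inequality over the remaining indices and sum over $L$. With \eqref{eq:count} and \eqref{eq:nu} we obtain
\begin{align*}
\tfrac25Kn\leq\gamma(m+3n)\leq\tfrac{16}5\gamma n,
\end{align*}
that is, $\gamma\geq K/8$. If $C\leq\exp(\sqrt{\log N})$, we may take $K$ of order $\log\log N$. The last assertion of Theorem \ref{thm:main} follows by restricting the map to $\PN$ and letting $N\to\infty$.
\end{proof}

\begin{example}
The error estimator used in \cite[Section 4]{AN2} is
\begin{align*}
e(r)=\Big(\sum_{i>r}(\sigma_i^{10})^2+(\sigma_i^{01})^2\Big)^{1/2},
\end{align*}
formed from the $H^{(1,0)}$- and $H^{(0,1)}$-singular values. Let $Tu$ be $2^{-1/2}$ times the direct sum of the two operators, and let $\mu=2$. Then $e(2r)/\sqrt2\leq t_r(u)\leq E_r(u)$. Hence there are no constants $\gamma$ and $C$ such that $E_{\gamma r}(u)\leq Ce(r)$ for all $u\in H^1(\Omega)$ and all $r$.
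\end{example}

\begin{example}
Linearity is not needed. Suppose each $u\in\PN$ is assigned a square-summable multiset $\sigma(u)$ of positive numbers, with $\sigma(u+v)=\sigma(u)\sqcup\sigma(v)$ for disjoint $u$ and $v$. Every $u$ splits uniquely into pairwise disjoint nonzero summands that cannot be split further. Let $Tu$ be the direct sum of the operators $\operatorname{diag}\sigma(v)$ over these summands $v$, each acting on a copy of $\ell^2$ labeled by the first nonzero row of $\hat v$. This defines an operator model with the singular values $\sigma(u)$. Thus Theorem \ref{thm:main}(ii) applies to every notion of singular values that obeys the usual rule for direct sums.
\end{example}

\section{Minimal Subspaces}\label{sec:min}
The approximation in Theorem \ref{thm:upper} is not a truncated SVD of $u$. We show that this cannot be avoided. For $u\in\PN$, the minimal subspace $\Umin_1(u)$ is the span of the functions $\sum_k\hat u_{kl}e_k$, $l\geq0$. It contains the left singular functions of $u$ belonging to nonzero singular values, for every choice of inner products on the two factors. These inner products may even depend on $u$.

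\begin{proposition}\label{prop:min}
For all integers $n,\Lambda\geq2$ there is a cosine polynomial $u$ of rank $n$ and of degree at most $2(n+1)\Lambda^{4(n+1)}$ such that $E_1(u)\leq3\sqrt n$, whereas
\begin{align*}
\|u-v\|_1\geq\frac\Lambda{\sqrt{n+1}}\quad\text{for all $v\in\Umin_1(u)\otimes H^1(0,\pi)$ with $\rank v<n$}.
\end{align*}
\end{proposition}
\begin{proof}
Assign the point $(a,a)$ to the row $a=0,\dots,n$ and the point $(b,b)$ to the column $b=1,\dots,n$. Exactly the entries $(b,b)$ are hidden. Let $X$ consist of a row of ones on top of the identity matrix, and let $u:=u_X$. Setting the hidden entries to zero leaves a matrix of rank one. So $E_1(u)\leq3\sqrt n$ by \eqref{eq:up}.

The coefficient matrix of $v$ has the form $V=XZ$ with a singular $n\times n$ matrix $Z$. Its squared error on the visible entries is
\begin{align*}
\delta^2=\sum_b(V_{0b}-1)^2+\sum_{a\neq b}Z_{ab}^2.
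\end{align*}
Since $Z_{bb}-1=(V_{0b}-1)-\sum_{a\neq b}Z_{ab}$, we get $1\leq\|Z-I\|_F^2\leq(n+1)\delta^2$. The claim follows from \eqref{eq:down}.
\end{proof}

Choose $\Lambda=n^2$. We see that a method confined to the minimal subspaces needs a rank loss of order at least $\log N/\log\log N$ to achieve the error constant $O(\log\log N)$.

\section{Conclusion}\label{sec:concl}
We asked how accurately singular values can describe best low-rank approximation in $H^1$. For bivariate cosine polynomials of degree $N$, and for models in the sense of Definition \ref{def:model} with $C\leq\exp(\sqrt{\log N})$, the optimal loss of rank has order $\log\log N$. It is attained by replacing the pair of norms $H^{(1,0)}$, $H^{(0,1)}$ by cross norms that switch between the two on random ranges of scales. It cannot be improved, because disjoint functions can share rank in $H^1$.

Several questions remain. We do not know whether the error constant in Theorem \ref{thm:main}(i) can be made independent of $N$, or how small the multiplicity $\mu$ can be. The lower bound does not exclude sharper error estimators that are neither linear nor compatible with direct sums. Finally, it would be interesting to know whether the random cross norms lead to comparable bounds for the Tucker and hierarchical formats.

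\end{document}
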